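# Convergence of the Bregman Proximal Point Method on Hadamard Manifolds for Generic $C^2$ Bregman Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the proximal point method with Bregman distances for proper, lower semicontinuous, quasiconvex functions that attain their minimum on a Hadamard manifold. The original convergence proof is valid only in zero curvature. We prove that, on every Hadamard manifold, there is a residual set of $C^2$ Bregman functions, in the topology of $C^2$ convergence on compact sets, for which the iterates have finite length for all such objectives and all positive parameters $\lambda_k$. The limit is a minimizer if $\liminf\lambda_k=0$, or if the objective is convex and $\sum 1/\lambda_k=+\infty$. The set is described by a growth condition. On hyperbolic space we also settle the case of radial Bregman functions, assumed only $C^1$: the method always converges if and only if the function grows superlinearly.

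**Keywords:** Proximal point algorithms, Hadamard manifolds, Bregman distances, quasiconvex functions, generic convergence, finite length.

## 1 Introduction

Consider the problem

$$(p)\quad \min_{x\in M} f(x),$$

where $M$ is a Hadamard manifold of finite dimension $n$ and $f$ is quasiconvex. Starting from $x^0\in M$, the proximal point algorithm with Bregman distances (PBD algorithm) chooses

$$x^k\in\arg\min_{x\in M}\{f(x)+\lambda_kD_h(x,x^{k-1})\},\tag{1.1}$$

where $\lambda_k>0$, $h$ is a Bregman function with zone $M$, and

$$D_h(x,y)=h(x)-h(y)-\langle\operatorname{grad}h(y),\exp_y^{-1}x\rangle .\tag{1.2}$$

For convex functions on $\mathbb R^n$ its convergence is classical [1, 2]. Papa Quiroz and Oliveira [14] introduced the manifold version. Assuming that $(p)$ has a solution, they stated that the iterates converge to a solution in two cases. In the first, $f$ is continuous and quasiconvex, every function $f+\lambda D_h(\cdot,y)$ is strongly quasiconvex, and $\lambda_k\to0$ [14, Theorem 6.4]. In the second, $f$ is convex and $\{\lambda_k\}$ is bounded [14, Theorem 6.6].

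Those proofs, and the later ones in [13], treat $x\mapsto\langle v,\exp_y^{-1}x\rangle$ as an affine function. Kristály, Li, López-Acedo and Nicolae [10] showed that this holds for all $v$ only when $M$ is flat; see also [3]. In nonzero curvature one thus loses the convexity of $D_h(\cdot,y)$, the Fejér inequality, and the proof that the iterates are bounded.

Recent work changes the method. Ferreira et al. [7] modify $D_h$ by means of Busemann functions. Sharma and Reich [17] define each step by an equilibrium problem containing the three-point inequality. They prove convergence under a convexity assumption which, in nonzero curvature, has to be checked for each problem. The method with $d^2$ in place of $D_h$ is not affected by the difficulty [8, 15]. For (1.1) itself, we know of no valid published proof of the statements of [14], even for a single Bregman function on a single manifold that is not flat.

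We keep the algorithm (1.1) and show that those statements hold, in a stronger form, for a generic $C^2$ Bregman function on every Hadamard manifold. We assume only that $f$ is proper, lower semicontinuous and quasiconvex, and has a minimizer. The subproblems need not be quasiconvex, and the level sets of $f$ need not be bounded. The parameter conditions are weakened to

$$\liminf_{k\to+\infty}\lambda_k=0,\tag{1.3}$$

$$\sigma_k:=\sum_{j=1}^k 1/\lambda_j\to+\infty .\tag{1.4}$$

We define a class $\mathcal W$ of Bregman functions by a growth condition that does not involve $f$. For $h\in\mathcal W$ and any positive parameters, the iterates have finite length. Their limit solves $(p)$ under (1.3) (Theorem 6.2). For convex $f$ it does so under (1.4), and the values converge at the rate $o(1/\sigma_k)$ (Theorem 6.3). The class $\mathcal W$ is a dense $G_\delta$ set among the convex $C^2$ functions, for $C^2$ convergence on compact sets. Moreover, every $C^2$ function with positive definite Hessian agrees on any prescribed ball with a member of $\mathcal W$ (Theorem 6.4). The main step is to prove that the iterates are bounded (Theorem 6.1).

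On hyperbolic space we obtain an exact criterion for radial $C^1$ functions $h=\phi(d(o,\cdot))$: the algorithm always converges if and only if $\phi'(r)\to+\infty$ (Theorem 7.1). This also shows that some restriction on $h$ is unavoidable.

Section 2 fixes the geometric notation and Section 3 proves two length estimates. Sections 4 and 5 concern Bregman functions and a single proximal step. Section 6 contains the results for general Hadamard manifolds, and Section 7 those for radial functions. Examples and conclusions follow in Sections 8 and 9.

## 2 Tools from Riemannian Geometry

The facts used here can be found in [16]. Fix $o\in M$ and identify $M$ with $\mathbb R^n$ through $\exp_o$ and an orthonormal basis of $T_oM$. We write $a\cdot b$, $|a|$ and $\nabla u$ for the Euclidean product, norm and gradient in these coordinates. The Riemannian ones are $\langle a,b\rangle$, $\|a\|$ and $\operatorname{grad}u$. Matrices carry the Euclidean operator norm. Convexity on $M$ always means geodesic convexity.

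We have $d(o,x)=|x|$, and the ball $B_R=\{|x|\le R\}$ is convex both in $M$ and in $\mathbb R^n$. Put

$$g(x)=d^2(o,x)=|x|^2,\qquad E(y,x)=\exp_y^{-1}x\in\mathbb R^n .$$

By Rauch's theorem, the differential of $\exp_y^{-1}$ does not increase Riemannian norms. In particular $|x-y|\le d(x,y)$ and $\|\operatorname{grad}u\|\le|\nabla u|$. The comparison inequality for geodesic triangles reads

$$g(x)\ge g(y)+\nabla g(y)\cdot E(y,x)+d^2(x,y).\tag{2.5}$$

For $R\ge2$ define

$$\Lambda_R=R+2+\|E\|_{C^3(B_{R+1}\times B_{R+1})},\qquad \|u\|_R=\max_{B_{R+1}}\big(|\nabla u|+\|\nabla^2u\|\big).$$

A constant is called *controlled* if it is at most $\Lambda_R^\kappa$ for an exponent $\kappa$ depending only on $n$. Dimensional constants are controlled, and so are sums, products and fixed positive powers of controlled constants.

Since $E(x,x)=0$ and $\partial_2E(x,x)=I$, there is a controlled $C$ such that, on $B_{R+1}$,

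$$|E(x,x')-(x'-x)|\le C|x'-x|^2,\qquad |E(x,x')-E(x,x'')|\le C|x'-x''|.\tag{2.6}$$

## 3 Length Estimates for Finite Sequences

The first lemma uses the mean width argument for self-contracted curves [11, 4], in the relaxed form of [5]. An induction absorbs errors proportional to the length.

**Lemma 3.1** *For every $\nu\ge2$ there are $\varepsilon_\nu\in(0,1)$ and $L_\nu\ge1$ with the following property. Let $a_0,\dots,a_m\in\mathbb R^\nu$, $v_k=a_k-a_{k-1}$ and $S_{ij}=\sum_{i<k\le j}|v_k|$. If*

$$v_i\cdot(a_j-a_i)\ge-\varepsilon_\nu|v_i|S_{ij}\quad\text{for }1\le i<j\le m,$$

*then $S_{0m}\le L_\nu|a_m-a_0|$.*

**Proof.** Put $\eta=1/(2\nu+2)$ and $c=\sqrt\eta$. Let $\omega$ be the normalized measure of a cap $\{\zeta:|\zeta-\xi|\le c/2\}$ of the unit sphere, where $|\xi|=1$. Set $L=L_\nu=4/(c\omega)$ and $\varepsilon=\varepsilon_\nu=\eta/L^2$.

We delete the null steps and use induction on $m$, the case $m\le1$ being clear. Thus $S_{ij}\le L|a_j-a_i|$ whenever $i<j$ and $(i,j)\ne(0,m)$. For $1\le i<j$ it follows that $a_j\ne a_i$ and

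$$v_i\cdot(a_j-a_i)\ge-\varepsilon L|v_i||a_j-a_i|.$$

Projecting $a_j-a_{i-1}$ on the direction of $a_j-a_i$ gives $|a_j-a_i|\le|a_j-a_{i-1}|+\varepsilon L|v_i|$, which is also true for $j=i$. By summation,

$$|a_j-a_l|\le|a_j-a_i|+\varepsilon LS_{il}\qquad(0\le i\le l\le j\le m).\tag{3.7}$$

For $1\le i<l<j$ the last term is at most $\eta|a_l-a_i|$. Squaring then shows that the cosine of the angle between $a_l-a_i$ and $a_j-a_i$ is at least $-\eta$.

Fix $i\ge1$, and let $U$ consist of the unit vectors in the directions of $v_i$ and of $a_j-a_i$, $j>i$. Their pairwise products are at least $-\eta$. Let $\bar u$ be the point of least norm in the convex hull of $U$. By Carathéodory's theorem it is a convex combination of at most $\nu+1$ points of $U$, so

$$|\bar u|^2\ge\frac1{\nu+1}-\eta=c^2 .$$

Hence $\xi=\bar u/|\bar u|$ satisfies $\xi\cdot u\ge c$ for all $u\in U$, and $\zeta\cdot u\ge c/2$ for every $\zeta$ in the cap around $\xi$.

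Let $F_i$ be the mean of $\min_{j\ge i}\zeta\cdot(a_j-a_m)$ over the unit sphere. In passing from $i-1$ to $i$ the integrand never decreases, and on the cap it increases by at least $c|v_i|/2$. Therefore $F_i-F_{i-1}\ge2|v_i|/L$. Since $F_m=0$, (3.7) gives

$$S_{0m}\le\frac L2\max_l|a_m-a_l|\le\frac L2|a_m-a_0|+\frac\eta2S_{0m},$$

and the result follows. ■

We now allow the inner product to vary, as is done for self-contracted curves in [6], and we allow an extra error $b_k$ at each step. It will be essential that the coefficient of $\sum b_k$ in the conclusion does not depend on $\delta$.

**Lemma 3.2** *There are $c_n\in(0,1)$ and $C_n\ge1$, depending only on $n$, with the following property. Let $\Lambda\ge1$, $0<\delta\le1$ and $\varepsilon=c_n/\Lambda$. Let $a_0,\dots,a_m\in\mathbb R^n$ have norm at most $\Lambda$, let $H_0,\dots,H_m$ be symmetric matrices with eigenvalues in $[1/\Lambda,\Lambda]$, and let $b_1,\dots,b_m\ge0$. Put*

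$$v_k=a_k-a_{k-1},\qquad s_k=|v_k|+b_k,\qquad S_{ij}=\sum_{i<k\le j}s_k .$$

*Suppose that*

**a.** *$\|H_i-H_j\|\le\varepsilon$ whenever $|a_i-a_j|\le\delta$;*

**b.** *$H_iv_i\cdot(a_j-a_i)\ge-\varepsilon s_i\min\{\delta,S_{ij}\}$ whenever $1\le i<j$, $|v_i|\le\delta$ and $|a_j-a_i|\le\delta$.*

*If $J$ is the number of indices with $|v_k|>\delta/8$, then*

$$\sum_k|v_k|\le C_n\Lambda\Big(J+\sum_kb_k\Big)+(C_n\Lambda^2/\delta)^n .$$

**Proof.** Take $L=L_{n+1}$, $c_n=\min\{\varepsilon_{n+1}/4,\,1/(800L^2)\}$ and $\mu=1/(40L\Lambda)$. Split the steps into consecutive blocks $(i,l]$, where $l$ is the first index with $S_{il}\ge\delta/4$. By the length of a block we mean the sum of its $|v_k|$.

A final incomplete block has length less than $1$. At most $J$ blocks have $|v_l|>\delta/8$, and each has length at most $3\Lambda$. Every other block has length at most $3\delta/8$. Among these, the blocks on which the $b_k$ add up to at least $\mu\delta$ have total length at most $\mu^{-1}\sum b_k$. Call the remaining blocks *free*; they satisfy $S_{il}\le\delta/2$.

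We claim that, for a free block $(i,l]$,

$$|a_j-a_i|\ge\mu\delta\quad\text{for all }j\ge l .$$

The initial points of the free blocks are then $\mu\delta$-separated, so there are at most $(3\Lambda/(\mu\delta))^n$ of them. This gives the lemma with $C_n=240L$.

To prove the claim, put $|w|_*=|H_i^{1/2}w|$ and lift the block to $\mathbb R^{n+1}$ by

$$\tilde a_k=(H_i^{1/2}a_k,\ b_1+\dots+b_k).$$

The lifted steps satisfy $|\tilde v_k|\ge s_k/\sqrt{2\Lambda}$. The last coordinate is nondecreasing, so **a** and **b** give, for $i<k<j\le l$,

$$\tilde v_k\cdot(\tilde a_j-\tilde a_k)\ge H_iv_k\cdot(a_j-a_k)\ge-2\varepsilon s_kS_{kj}\ge-4\Lambda\varepsilon|\tilde v_k|\sum_{k<t\le j}|\tilde v_t| .$$

Lemma 3.1 yields $\delta/(4\sqrt{2\Lambda})\le L(|a_l-a_i|_*+\mu\delta)$, and hence

$$|a_l-a_i|_*\ge\frac{\delta}{8L\sqrt\Lambda}.$$

Suppose that $|a_j-a_i|<\mu\delta$ for some $j\ge l$. For $i<k\le l$ we have $|a_j-a_k|\le\delta$, so $H_iv_k\cdot(a_j-a_k)\ge-2\varepsilon\delta s_k$. Therefore

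$$|a_j-a_k|_*^2\le|a_j-a_{k-1}|_*^2+4\varepsilon\delta s_k .$$

Summing gives $|a_j-a_l|_*^2\le(\Lambda\mu^2+2\varepsilon)\delta^2$. Thus

$$|a_l-a_i|_*\le(2\mu\sqrt\Lambda+\sqrt{2\varepsilon})\,\delta\le\frac{\delta}{10L\sqrt\Lambda},$$

a contradiction. ■

## 4 Bregman Functions and Walls

A *Bregman function* with zone $M$ is a strictly convex $C^1$ function $h:M\to\mathbb R$ such that all the functions $D_h(\cdot,y)$ and $D_h(x,\cdot)$ have bounded sublevel sets [14, Definition 4.1 and Remark 6.1]. We call a function *regular* if it is $C^2$ and its Riemannian Hessian is positive definite everywhere.

For any strictly convex $C^1$ function $h$, the restriction of $D_h(\cdot,y)$ to a geodesic ray from $y$ is strictly convex, with zero value and slope at $y$. Consequently $D_h(\cdot,y)$ is positive away from $y$, increases along these rays, and has bounded sublevel sets.

We use (1.2) to define $D_u$ for every $C^1$ function $u$, and put

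$$N_u(x,y)=\nabla_xD_u(x,y)=\nabla u(x)-\partial_2E(y,x)^T\nabla u(y).$$

Both expressions are linear in $u$. The matrix of the Riemannian Hessian of $u$ is denoted by $H_u$.

**Lemma 4.1** *The following statements hold.*

**i.** *$N_u(x,y)\cdot E(x,y)=-D_u(x,y)-D_u(y,x)$.*

**ii.** *If $u$ is $C^2$, then $N_u(x,y)=H_u(x)(x-y)+o(|x-y|)$, uniformly on compact sets.*

**iii.** *There is a controlled $C$ such that, on $B_{R+1}$, the matrix $H_g$ is $C$-Lipschitz with eigenvalues in $[2,C]$, and for every $C^2$ function $u$,*

$$|N_u(x,y)|\le C\|u\|_R|x-y|,\qquad|N_g(x,y)-H_g(x)(x-y)|\le C|x-y|^2 .$$

**Proof.**
**i.** The differential of $\exp_y^{-1}$ at $x$ sends $E(x,y)$ to $-E(y,x)$. Substitute this in the definitions.

**ii.** The point $y$ is critical for $D_u(\cdot,y)$. The Hessian $\partial_1N_u(y,y)$ can therefore be computed along geodesics through $y$, and it equals $H_u(y)$. Apply Taylor's formula and the continuity of $H_u$.

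**iii.** We have $\partial_1N_u(x,y)=\nabla^2u(x)-\nabla u(y)\cdot\partial_2^2E(y,x)$, which has norm at most $C\|u\|_R$. For $u=g$ it also has a controlled Lipschitz constant in $(x,y)$. The lower bound on $H_g$ follows from (2.5). ■

**Definition 4.1** *Let $R\ge2$ and $A\ge2$. A convex $C^2$ function $h$ has an $(R,A)$-wall if there is a convex nondecreasing $C^2$ function $\Phi:[0,+\infty)\to\mathbb R$ such that*

$$\Phi''\ge A\Phi'\ \text{ on }[R^2,(R+1)^2],\qquad A\,\|h-\Phi\circ g\|_R<\Phi'(R^2).\tag{4.8}$$

Thus $h$ is a perturbation of a radial function whose slope increases rapidly across the shell $R\le|x|\le R+1$.

**Lemma 4.2** *Let $h$ have an $(R,A)$-wall and let $t\in[R,R+1]$.*

**i.** *If $|y|\le t$, then $\|\operatorname{grad}h(y)\|\le(2R+3)\Phi'(t^2)$.*

**ii.** *If $\gamma$ is a unit speed geodesic with $\gamma(0)\in B_{R-1}$, and $|\gamma(s)|\ge t$ for some $s>0$, then $(h\circ\gamma)'(s)\ge\frac12\Phi'(t^2)$.*

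**Proof.** On $B_{R+1}$ the gradient of $h-\Phi\circ g$ has norm at most $\frac12\Phi'(t^2)$. Since $\|\operatorname{grad}g(y)\|=2|y|$, we obtain **i**.

For **ii**, take $s_0\in(0,s]$ with $|\gamma(s_0)|=t$. Then $s_0\le t+R-1$, and convexity of $g$ gives

$$(g\circ\gamma)'(s_0)\ge\frac{t^2-(R-1)^2}{s_0}\ge1 .$$

Hence $(h\circ\gamma)'(s)\ge(h\circ\gamma)'(s_0)\ge\frac12\Phi'(t^2)$. ■

## 5 Regularization

The following is our standing hypothesis on the objective.

**Assumption A.** The function $f:M\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and quasiconvex, and its set of minimizers $X^*$ is nonempty.

We write $f^*$ for the minimum value. Closed convex constraints can be included in $f$.

**Proposition 5.1** *Let Assumption A hold, let $h$ be strictly convex and $C^1$, and take $y\in M$ and $\lambda>0$. Then $f+\lambda D_h(\cdot,y)$ has a minimizer. Every minimizer $x$ satisfies $f(x)\le f(y)$ and*

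$$N_h(x,y)\cdot E(x,z)\ge0\quad\text{whenever }f(z)\le f(x).\tag{5.9}$$

*If $f$ is convex, then also*

$$f(x)-f^*\le\lambda N_h(x,y)\cdot E(x,z)\quad\text{for all }z\in X^*.\tag{5.10}$$

**Proof.** The function is proper and lower semicontinuous and has bounded sublevel sets, so a minimizer exists. Comparison with $y$ gives $f(x)\le f(y)$.

Now compare $x$ with $x_t=\exp_x(tE(x,z))$, $0<t<1$. If $f(z)\le f(x)$, then $f(x_t)\le f(x)$. In the convex case, $f(x_t)\le f(x)+t(f(z)-f(x))$. Dividing the resulting inequalities by $t$ and letting $t\to0$ gives (5.9) and (5.10). ■

## 6 The PBD Algorithm on a General Hadamard Manifold

By Proposition 5.1 the algorithm can always be continued. A *PBD sequence* is any sequence satisfying (1.1), with arbitrary positive parameters and an arbitrary choice of minimizers.

The values $f(x^k)$ are nonincreasing. So (5.9), with $(x,y)=(x^k,x^{k-1})$, applies to every $z\in X^*$ and to every iterate $x'=x^j$ with $j\ge k$. If $x,y,x'\in B_{R+1}$, then Lemma 4.1, **i**, and (2.6) give

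$$D_h(x,y)+D_h(y,x)\le N_h(x,y)\cdot\big(E(x,x')-E(x,y)\big)\le C|N_h(x,y)|\,|x'-y|,\tag{6.11}$$

with $C$ controlled. This prevents the sequence from returning close to the initial point of a long step.

### 6.1 Boundedness

To cross a wall, the sequence must produce a large increase of $\log\Phi'(g(x^k))$. Each step raises this quantity by at most a multiple of its length. Lemma 3.2 will bound the length by a constant plus a small multiple of the total decrease of the same quantity. Hence the net increase is bounded.

**Theorem 6.1** *There is an exponent $\kappa\ge1$, depending only on $n$, such that the following holds with $A_R=\Lambda_R^\kappa$. Let $h$ be strictly convex with an $(R,A_R)$-wall. Let Assumption A hold, with $x^0\in B_{R-1}$ and $X^*\cap B_{R-1}\ne\emptyset$. Then every PBD sequence starting at $x^0$ stays in $B_{R+1}$.*

**Proof.** Suppose that $h$ has an $(R,A)$-wall. We prove the conclusion whenever $A$ exceeds a controlled constant. Fix $z\in X^*\cap B_{R-1}$, and put $h_1=h-\Phi\circ g$ and $p=\Phi'\circ g$. The constants $C,K_1,\dots,K_4$ below are controlled and depend only on $M$, $o$ and $R$.

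*Step 1: a step inside the shell.* Let $y=x^{k-1}$ and $x=x^k$ both have norm in $[R,R+1]$. Put $v=x-y$ and $\Delta=\log(p(x)/p(y))$. We have

$$N_{\Phi\circ g}(x,y)=(p(x)-p(y))\nabla g(x)+p(y)N_g(x,y).$$

By (4.8) and Lemma 4.1, **iii**, applied to $h_1$, it follows that

$$\frac{N_h(x,y)}{p(y)}=(e^\Delta-1)\nabla g(x)+N_g(x,y)+\rho,\qquad|\rho|\le\frac{C|v|}A .\tag{6.12}$$

By (2.5), $\nabla g(x)\cdot E(x,z)\le g(z)-g(x)\le-1$. If $\Delta>0$, multiply (6.12) by $E(x,z)$ and use (5.9). For some $K_1\ge1$ we obtain

$$\Delta\le e^\Delta-1\le K_1|v|,\tag{6.13}$$

and this is trivial if $\Delta\le0$.

Convexity of $\Phi$ and (2.5) give $D_{\Phi\circ g}(x,y)\ge p(y)D_g(x,y)\ge p(y)|v|^2$, and likewise with $x$ and $y$ exchanged. Also, by Lemma 4.1,

$$|D_{h_1}(x,y)+D_{h_1}(y,x)|\le Cp(y)|v|^2/A .$$

So, when $A$ exceeds a controlled constant, the left side of (6.11) is at least $\frac12(p(x)+p(y))|v|^2$. Since $|N_h(x,y)|\le C(p(x)+p(y))$, we get

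$$|x^j-y|\ge|v|^2/K_2\quad\text{for all }j\ge k\text{ with }x^j\in B_{R+1}.\tag{6.14}$$

*Step 2: crossing a thin shell.* Consider any step from $y=x^{k-1}$ to $x=x^k\ne z$. By (5.9) and Rauch's theorem,

$$-\nabla h(x)\cdot E(x,z)\le\|\operatorname{grad}h(y)\|\,d(x,z).$$

If $|y|\le t$ and $|x|\ge t'$, with $t,t'\in[R,R+1]$, Lemma 4.2 therefore gives

$$\Phi'(t'^2)\le(4R+6)\,\Phi'(t^2).$$

Let $\tau\in(0,1]$, to be chosen in Step 3, and suppose that the sequence leaves $B_{R+\tau}$. Consider its first exit and its last visit to $B_R$ before that exit. Let $a_0,\dots,a_m$ be the iterates strictly between these two. They satisfy $R<|a_k|\le R+\tau$. Put $\Delta_k=\log(p(a_k)/p(a_{k-1}))$.

By (4.8), $\log\Phi'$ increases by at least $A\tau$ on $[R^2,(R+\tau)^2]$. Applying the last display to the steps that enter and leave the shell, we find

$$A\tau\le2\log(4R+6)+\sum_{k=1}^m\Delta_k .\tag{6.15}$$

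If there are fewer than two intermediate iterates, this holds with an empty sum.

*Step 3: the sum is controlled.* We apply Lemma 3.2 with $H_k=H_g(a_k)$ and a controlled $\Lambda$, so that $1/\varepsilon$ is controlled. Set

$$K=K_1C_n\Lambda,\qquad b_k=\max\{-\Delta_k,0\}/K .$$

By (6.13), both $|\Delta_k|$ and $|e^{\Delta_k}-1|$ are at most $Ks_k$. By (4.8), $|g(a_k)-g(a_{k-1})|\le|\Delta_k|/A$. Therefore, for $i<j$,

$$|g(a_j)-g(a_i)|\le\min\{(2R+1)\tau,\ KS_{ij}/A\}.$$

Put $w=a_j-a_i$. Since $\nabla g(a_i)\cdot w=g(a_j)-g(a_i)-|w|^2$, (2.6) gives

$$|\nabla g(a_i)\cdot E(a_i,a_j)|\le|g(a_j)-g(a_i)|+C|w|^2 .$$

For $1\le i<j$, multiply (6.12), written for the step from $a_{i-1}$ to $a_i$, by $E(a_i,a_j)$. From (5.9), (2.6) and Lemma 4.1, **iii**,

$$H_iv_i\cdot w\ge-Ks_i\big(|g(a_j)-g(a_i)|+C|w|^2\big)-C|v_i||w|\big(|v_i|+|w|+1/A\big).$$

Hence, if $|v_i|\le\delta$ and $|w|\le\delta$,

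$$H_iv_i\cdot w\ge-K_3s_i\Big[(\delta+1/A)|w|+\min\{\tau,S_{ij}/A\}\Big],$$

where $K_3$ does not depend on $\delta$, $\tau$ or $A$. We may assume that $K_3$ exceeds $1$ and the Lipschitz constant of $H_g$. Choose

$$\delta=\frac{\varepsilon}{3K_3},\qquad\tau=\delta^2,$$

and require $A\ge1/\delta$. As $|w|\le\min\{\delta,S_{ij}\}$, the bracket is at most $3\delta\min\{\delta,S_{ij}\}$. So both hypotheses of Lemma 3.2 hold.

By (6.14), the initial points of the steps longer than $\delta/8$ are $\delta^2/(64K_2)$-separated in $B_{R+1}$. Their number $J$ is therefore bounded by a controlled constant. Finally, (6.13) gives $\Delta_k\le K_1|v_k|-Kb_k$. By Lemma 3.2 and the choice of $K$, the terms $b_k$ cancel:

$$\sum_k\Delta_k\le K_1\sum_k|v_k|-K\sum_kb_k\le K_1\big[C_n\Lambda J+(C_n\Lambda^2/\delta)^n\big]\le K_4 .$$

This contradicts (6.15) as soon as $A>(2\log(4R+6)+K_4)/\tau$. All the lower bounds imposed on $A$ are controlled, which completes the proof. ■

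**Definition 6.1** *The class $\mathcal W$ consists of the regular functions on $M$ that have an $(R,A_R)$-wall for infinitely many integers $R\ge2$.*

### 6.2 Convergence Results

Once the sequence is confined to a ball, its length is bounded by the simplest case of Lemma 3.2.

**Proposition 6.1** *Let $h$ be regular and $R\ge2$. Under Assumption A, every PBD sequence contained in $B_{R+1}$ satisfies $\sum_kd(x^k,x^{k-1})\le C$, where $C$ depends only on $M$, $o$, $h$ and $R$.*

**Proof.** Apply Lemma 3.2 to an initial segment of the sequence, with $H_k=H_h(x^k)$, $b_k=0$ and $\Lambda$ large enough. Put $w=x^j-x^i$, where $j>i\ge1$. By (5.9), (2.6) and Lemma 4.1, **ii**,

$$H_iv_i\cdot w\ge-o(1)\,|v_i||w|$$

uniformly as $|v_i|,|w|\to0$. Thus **a** and **b** hold for a $\delta$ that does not depend on the sequence.

On $B_{R+1}$ the function $N_h$ is bounded, and $D_h(x,y)\ge c|x-y|^2$ for some $c>0$. By (6.11), the initial points of the steps longer than $\delta/8$ are uniformly separated, which bounds $J$. The result follows because $d$ and the Euclidean distance are equivalent on $B_{R+1}$. ■

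#### 6.2.1 The quasiconvex case

**Theorem 6.2** *Let $h\in\mathcal W$ and $r_0>0$. There is a constant $C$ with the following property. If $f$ satisfies Assumption A and has a minimizer in $B_{r_0}$, then every PBD sequence with $x^0\in B_{r_0}$ satisfies*

$$\sum_{k=1}^\infty d(x^k,x^{k-1})\le C,\qquad f(x^k)-f^*\le C\min_{1\le j\le k}\lambda_j\quad(k\ge1).$$

*In particular, under Assumption A every PBD sequence converges, and under (1.3) its limit is a solution of $(p)$.*

**Proof.** Choose a wall with $R\ge r_0+1$. Theorem 6.1 and Proposition 6.1 give the first estimate. For $z\in X^*\cap B_{r_0}$ and $1\le j\le k$, (1.1) gives

$$f(x^k)\le f(x^j)\le f^*+\lambda_jD_h(z,x^{j-1}).$$

Since $D_h$ is bounded on $B_{R+1}\times B_{R+1}$, the second estimate follows. Under (1.3) we have $f(x^k)\to f^*$, and the limit is optimal by lower semicontinuity. ■

#### 6.2.2 The convex case

The rates below have the same form as the linear-space rates of Güler [9] and of Chen and Teboulle [2].

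**Theorem 6.3** *In the setting of Theorem 6.2, suppose that $f$ is convex. Then $f(x^k)-f^*\le C'/\sigma_k$, where $C'$ depends only on $M$, $o$, $h$ and $r_0$. Under (1.4), the sequence converges to a solution of $(p)$ and $f(x^k)-f^*=o(1/\sigma_k)$.*

**Proof.** By (5.10) and Lemma 4.1, **iii**, there is a constant $C''$, with the same dependence, such that $(f(x^j)-f^*)/\lambda_j\le C''d(x^j,x^{j-1})$. Put $\sigma_0=0$. As the values are nonincreasing,

$$(\sigma_k-\sigma_i)(f(x^k)-f^*)\le C''\sum_{j>i}d(x^j,x^{j-1})\qquad(0\le i<k).$$

Taking $i=0$ gives the first assertion. Under (1.4) it follows that $f(x^k)\to f^*$, so the limit is optimal. Letting first $k\to\infty$ and then $i\to\infty$ gives $\sigma_k(f(x^k)-f^*)\to0$. ■

### 6.3 Genericity

Let $\mathcal C$ be the set of convex $C^2$ functions on $M$, with the topology of $C^2$ convergence on compact sets. It is closed in a Fréchet space, and hence completely metrizable.

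**Theorem 6.4** *On every Hadamard manifold the following statements hold.*

**i.** *Every member of $\mathcal W$ is a Bregman function.*

**ii.** *For every regular $h_0$ and every ball, some $h\in\mathcal W$ equals $h_0$ on that ball.*

**iii.** *The class $\mathcal W$ is a dense $G_\delta$ subset of $\mathcal C$, and hence of the set of $C^2$ Bregman functions.*

**Proof.**
**i.** Let $h\in\mathcal W$ and $x\in M$. Only the sublevel sets of $D_h(x,\cdot)$ need attention. Fix $y_0$ with $\operatorname{grad}h(y_0)\ne0$. For a wall with $R\ge|y_0|$, Lemma 4.2, **i**, and $A_R\ge R$ give

$$\Phi'((R+1)^2)\ge e^R\,\Phi'(R^2)\ge\frac{e^R\|\operatorname{grad}h(y_0)\|}{2R+3}.$$

By Lemma 4.2, **ii**, it follows that $(h\circ\gamma)'(s)\to+\infty$ as $s\to+\infty$, uniformly over the unit speed geodesics $\gamma$ from $x$. By convexity,

$$D_h(x,\gamma(s))=h(x)-h(\gamma(s))+s(h\circ\gamma)'(s)\ge h(x)-h(\gamma(1))+(h\circ\gamma)'(s).$$

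So $D_h(x,y)\to+\infty$ as $d(x,y)\to+\infty$.

**ii.** We may take the ball to be $B_m$, with $m\ge1$ an integer. Choose a smooth nondecreasing function $\chi$ that equals $0$ on $[0,m^2]$ and $1$ on $[(m+1)^2,+\infty)$. Choose a smooth nondecreasing $\ell$ such that, for every integer $R\ge m+1$,

$$\ell'\ge A_R\ \text{ on }[R^2,(R+1)^2],\qquad e^{\ell(R^2)}>A_R\|h_0\|_R .$$

Define $\Phi$ by $\Phi(0)=0$ and $\Phi'=\chi e^\ell$. Then $h=h_0+\Phi\circ g$ is regular, equals $h_0$ on $B_m$, and has an $(R,A_R)$-wall for all these $R$.

**iii.** Let $\mathcal U_m$ be the set of $h\in\mathcal C$ that have positive definite Hessian on $B_m$ and an $(R,A_R)$-wall for some integer $R\ge m$. This set is open, because the inequality in (4.8) that involves $h$ is strict. Moreover $\mathcal W=\bigcap_{m\ge2}\mathcal U_m$. Every $h_0\in\mathcal C$ is the limit of the regular functions $h_0+tg$ as $t\downarrow0$, so density follows from **ii**. ■

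## 7 Radial Bregman Functions

A *profile* is a $C^1$ function $\phi:[0,+\infty)\to\mathbb R$ with $\phi'(0)=0$ and $\phi'$ strictly increasing. The function $h(x)=\phi(|x|)$ is then $C^1$ and strictly convex. In this section we determine the profiles for which the algorithm always converges on the hyperbolic space $\mathbb H^n$, $n\ge2$, of curvature $-1$.

### 7.1 A one-sided Fejér inequality

On $\mathbb H^n$ put $\theta_x=x/|x|$ and $\hat x=(\tanh|x|)\theta_x$, with $\hat o=0$. This is the Klein model, in which geodesics are straight segments. Such geodesic maps were used for other optimization methods in [12]. On the open unit ball define the strictly convex $C^1$ function

$$\psi(\xi)=\int_0^{|\xi|}\phi'(\operatorname{artanh}t)\,dt,$$

so that $\nabla\psi(\hat x)=\phi'(|x|)\theta_x$. We shall use its Euclidean Bregman distance

$$W(z,x)=\psi(\hat z)-\psi(\hat x)-\nabla\psi(\hat x)\cdot(\hat z-\hat x).$$

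**Lemma 7.1** *Let $x,y,z\in\mathbb H^n$. If $N_h(x,y)\cdot E(x,z)\ge0$ and $\hat x\cdot(\hat x-\hat z)\ge0$, then $W(z,x)\le W(z,y)$.*

**Proof.** By the Euclidean three-point identity [2],

$$W(z,y)-W(z,x)=W(x,y)+\big(\nabla\psi(\hat x)-\nabla\psi(\hat y)\big)\cdot(\hat z-\hat x).\tag{7.16}$$

We prove that the last product is nonnegative. We may assume $x\ne y$. Put $w=\exp_x^{-1}z$, and let $e_1\in T_xM$ be the unit velocity of the geodesic from $y$ to $x$. Let $Z$ be the Riemannian gradient of $D_h(\cdot,y)$ at $x$. Then $\langle Z,w\rangle\ge0$, and $\langle Z,e_1\rangle>0$ by Lemma 4.1, **i**.

Suppose first that $o,x,y$ lie on one geodesic. Then $Z$ is a positive multiple of $e_1$, and $\nabla\psi(\hat x)-\nabla\psi(\hat y)$ is a positive multiple of $\hat x-\hat y$. The Klein model preserves orthogonality to a geodesic through $o$, so the assertion follows.

Otherwise, let $\omega,\beta,\gamma$ be the angles of the triangle at $o,x,y$. Put

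$$p=\phi'(|x|),\qquad q=\phi'(|y|),\qquad s=d(x,y),\qquad\sigma=s/\sinh s,$$

and note that $1/\cosh s\le\sigma\le\cosh s$. Let $e_2$ be the unit normal to $e_1$ in the plane of the triangle, on the side of $o$. In the basis $(e_1,e_2)$ define

$$u=(-\cos\beta,\sin\beta),\qquad t=(\sin\beta,\cos\beta),$$

$$V=(\cos\gamma,\sigma\sin\gamma),\qquad U=(\cos\gamma,\cosh s\sin\gamma).$$

The vector $u$ points to $o$, and $t$ is the unit normal to $u$ in whose direction $\omega$ increases. Up to parallel transport, the differential of $\exp_y^{-1}$ at $x$ fixes $e_1$ and multiplies the vectors orthogonal to it by $\sigma$. Therefore $Z=qV-pu$.

Next,

$$U=\cos\omega\;u+\cosh|x|\sin\omega\;t.\tag{7.17}$$

Indeed, both sides have the same products with $u$ and with $e_1$, by the hyperbolic law of cosines for the angles $\omega$ and $\gamma$. Taking the product with $t$, and then exchanging the roles of $x$ and $y$, we also obtain

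$$\cos\beta\sin\gamma+\cosh s\sin\beta\cos\gamma=\cosh|y|\sin\omega>0.\tag{7.18}$$

Since $\theta_y\cdot\hat x=\tanh|x|\cos\omega$, (7.17) shows that the Riemannian gradient at $x$ of $a\mapsto\theta_y\cdot\hat a$ is $-U/\cosh^2|x|$. That of $a\mapsto\theta_x\cdot\hat a$ is $-u/\cosh^2|x|$. As geodesics are straight in the model, the second hypothesis says that $\langle u,w\rangle\ge0$, and we must prove that

$$\langle qU-pu,w\rangle\ge0 .$$

Let $w_i=\langle w,e_i\rangle$. If $w_2\ge0$, then $\langle U,w\rangle\ge\langle V,w\rangle$ and we are done. Suppose that $w_2<0$.

If $\cos\beta\ge0$, then $\langle u,w\rangle\ge0$ forces $\cos\beta>0$ and $w_1\le w_2\tan\beta$. Using $\langle Z,e_1\rangle>0$, we get

$$\langle Z,w\rangle\le qw_2(\cos\gamma\tan\beta+\sigma\sin\gamma)<0,$$

where the last inequality follows from (7.18) and $\sigma\ge1/\cosh s$. This contradicts the first hypothesis.

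Hence $\cos\beta<0$, so that $|y|>|x|$ and $q>p$. Write $(w_1,w_2)=c_1e_1+c_2t$. The inequalities $\langle u,w\rangle\ge0$ and $w_2<0$ give $c_1\ge0$ and $c_2>0$. Also

$$\langle U-u,e_1\rangle=\cos\gamma+\cos\beta>0,\qquad\langle U-u,t\rangle=\cosh|x|\sin\omega>0,$$

the first because $\beta+\gamma<\pi$. Thus $q\langle U,w\rangle\ge q\langle u,w\rangle\ge p\langle u,w\rangle$. ■

### 7.2 Escape for slowly growing profiles

**Proposition 7.1** *Let $M$ be a Hadamard surface with metric $dr^2+G(r)^2d\vartheta^2$ in polar coordinates about $o$. Let $h=\phi(r)$ for a profile $\phi$ such that*

$$\int_1^\infty\frac G{G'}\,d(\log\phi')<+\infty .$$

*Then there are a finite convex function $f$ with a minimizer, parameters $\lambda_k\to0$, and a PBD sequence with $|x^k|\to+\infty$.*

**Proof.** Let $z$ be the point $r=1$, $\vartheta=0$. For $x$ with $0<\vartheta<\pi$, let $\beta$ and $\alpha$ be the angles at $z$ and $x$ of the triangle $ozx$. The angle sum and Clairaut's relation give

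$$\vartheta+\beta+\alpha\le\pi,\qquad G(r)\sin\alpha=G(1)\sin\beta .$$

The geodesic from $z$ to $x$ has unit velocity $\cos\alpha\,\partial_r+G^{-1}\sin\alpha\,\partial_\vartheta$ at $x$. The gradient of $\beta$ is normal to it and points to the side opposite to $o$. Hence $\partial_r\beta>0>\partial_\vartheta\beta$ wherever $\alpha<\pi/2$.

For $\pi/2\le b<\pi$, let $S_b$ be the closed sector with vertex $z$ given by $b\le\beta\le\pi$ in this half-plane. These sets are convex and decrease as $b$ increases.

The angle $\vartheta$ increases along the ray $\beta=\pi/2$. Choose $\eta>0$ such that $\vartheta\ge2\eta$ far out on this ray. On the closed set $\Omega=\{\beta\ge\pi/2,\ \vartheta\ge\eta\}$ we have $r\ge1$, $\beta\le\pi-\eta$, $\alpha\le\pi/2-\eta$ and $G\tan\alpha\ge c:=G(1)\sin\eta$. Put

$$T(r)=\int_r^\infty\frac G{G'}\,d(\log\phi'),\qquad\Psi=\vartheta-\frac2cT(r).$$

*Claim.* If $y$ ranges over a compact subset of $\Omega$ and $\delta>0$ is small enough, then every minimizer $x$ of $D_h(\cdot,y)$ on $S_{\beta(y)+\delta}$ satisfies

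$$\beta(x)=\beta(y)+\delta,\qquad r(x)>r(y),\qquad\Psi(x)>\Psi(y).$$

As $\delta\to0$ we have $D_h(x,y)\to0$, and hence $d(x,y)\to0$, uniformly in $y$. Since $x\ne y$, Lemma 4.1, **i**, gives $N_h(x,y)\ne0$. So $x$ lies on the boundary ray $\beta=\beta(y)+\delta$, away from $z$, and $N_h(x,y)$, viewed as a covector, vanishes on the tangent to that ray.

With $p=\phi'(r(x))$ and $q=\phi'(r(y))$ we have $N_h=(p-q)\,dr+qN_r$. The covector $N_r(x,y)$ is smooth for $x,y\ne o$. By the Gauss lemma it vanishes when $\vartheta(x)=\vartheta(y)$, and its derivative in $x$ on the diagonal is $\operatorname{Hess}r=GG'd\vartheta^2$. Therefore

$$N_r(x,y)=(\vartheta(x)-\vartheta(y))\,(GG'd\vartheta+o(1)),$$

and the tangency condition becomes

$$p/q-1=(\vartheta(y)-\vartheta(x))\,(G'\tan\alpha+o(1)).$$

Thus $r(x)-r(y)$ and $\vartheta(y)-\vartheta(x)$ have the same sign. Since $\beta$ has increased, both are positive. Finally,

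$$T(r(y))-T(r(x))=\Big(\frac G{G'}+o(1)\Big)\log\frac pq=(G\tan\alpha+o(1))\,(\vartheta(y)-\vartheta(x)).$$

For small $\delta$ this exceeds $\frac c2(\vartheta(y)-\vartheta(x))$, which proves the claim.

Choose a continuous function $\delta:M\to(0,\eta)$ such that the conclusion of the claim holds with $\delta=\delta(y)$ for every $y\in\Omega$. Choose $x^0$ on the ray $\beta=\pi/2$ with $\Psi(x^0)>\eta$. We construct inductively $x^k\in\Omega$, $c_k\in(0,1]$ and $\lambda_k\in(0,1/k)$, using the notation

$$b_k=\beta(x^{k-1})+\delta(x^{k-1}),\qquad f_k=\max_{1\le j\le k}c_j\,d^2(\cdot,S_{b_j}).$$

The construction will keep the $b_k$ increasing and $f_k(x^k)>0$.

At stage $k$, take $c_k$ so small that $f_k(x^j)=f_{k-1}(x^j)$ for $1\le j<k$. This is possible because the latter values are positive. The zero set of $f_k$ is $S_{b_k}$. As $\lambda\to0$, the minimizers of $f_k+\lambda D_h(\cdot,x^{k-1})$ stay bounded and accumulate only at minimizers of $D_h(\cdot,x^{k-1})$ on $S_{b_k}$. By the claim, we can choose $\lambda_k$ and a corresponding minimizer $x^k$ with

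$$r(x^k)>r(x^{k-1}),\qquad\Psi(x^k)>\eta,$$

$$\beta(x^k)>\beta(x^{k-1})+\tfrac12\delta(x^{k-1}),\qquad\beta(x^k)+\delta(x^k)>b_k .$$

In particular $x^k\in\Omega$. If $f_k(x^k)=0$, then $0\le f_k\le d^2(\cdot,x^k)$, and minimality forces $N_h(x^k,x^{k-1})=0$, which is impossible. This completes the induction.

The function $f=\sup_kf_k$ is convex and satisfies $0\le f\le d^2(\cdot,z)$, so $z$ is a minimizer. Since $f\ge f_k$ and $f(x^k)=f_k(x^k)$, the sequence $\{x^k\}$ is a PBD sequence for $f$. As $\beta$ stays in $[\pi/2,\pi]$, we have $\sum_k\delta(x^k)\le\pi$. The sequence is therefore unbounded, and $r(x^k)$ increases to $+\infty$. ■

### 7.3 The convergence criterion

**Theorem 7.1** *Let $M=\mathbb H^n$, $n\ge2$, and let $h=\phi(d(o,\cdot))$ for a profile $\phi$. The following statements are equivalent.*

**a.** *$\phi'(r)\to+\infty$ as $r\to+\infty$.*

**b.** *For every $f$ satisfying Assumption A, every PBD sequence converges.*

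**c.** *For every convex $f$ satisfying Assumption A, every PBD sequence with $\lambda_k\to0$ is bounded.*

*When they hold, the limit solves $(p)$ if (1.3) holds, or if $f$ is convex and $\liminf\lambda_k<+\infty$.*

**Proof.** Assume **a**, and let $z$ satisfy $f(z)\le\inf_kf(x^k)$. By (5.9) and Lemma 7.1, for each $k\ge1$,

$$W(z,x^k)\le W(z,x^{k-1})\qquad\text{or}\qquad|\hat x^k-\hat z|^2<|\hat z|^2-|\hat x^k|^2.\tag{7.19}$$

Take first $z\in X^*$. In the second case of (7.19), $x^k$ lies in the compact ball $B_{|z|}$. Hence $\{W(z,x^k)\}$ is bounded. With $\epsilon=(1-|\hat z|)/2$, convexity of $\psi$ gives, for $x\ne o$,

$$W(z,x)\ge\psi(\hat z)-\psi(\hat z+\epsilon\theta_x)+\epsilon\phi'(|x|).$$

By **a**, the sequence $\{x^k\}$ is bounded.

Now let $z$ be a cluster point with $|z|=\liminf|x^k|$. By lower semicontinuity, (7.19) applies to it. Define $\epsilon_k=W(z,x^k)$ when the second case holds, and $\epsilon_k=0$ otherwise. The choice of $z$ implies that $\epsilon_k\to0$. For $k>j$,

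$$W(z,x^k)\le\max\Big\{W(z,x^j),\ \sup_{i>j}\epsilon_i\Big\}.$$

Letting $j\to\infty$ along a subsequence converging to $z$, we obtain $W(z,x^k)\to0$. By strict convexity of $\psi$, the point $z$ is the only cluster point. This proves **b**.

Under (1.3) the limit is optimal, as in Theorem 6.2. If $f$ is convex, use (5.10) along a subsequence on which $\lambda_k$ is bounded. Since $N_h(x^k,x^{k-1})\to0$, we get $f(x^k)\to f^*$, and the limit is again optimal.

Clearly **b** implies **c**. Suppose that **a** fails. Then $\phi'$ is bounded, and Proposition 7.1 applies to a totally geodesic plane through $o$, where $G/G'=\tanh r$. Extending the resulting function by $+\infty$ outside that plane shows that **c** fails. ■

## 8 Examples

**Example 8.1** On $\mathbb H^n$, Theorem 7.1 gives convergence for $h=\cosh d(o,\cdot)$ and for $h=d^a(o,\cdot)$ with any $a>1$. The latter function is not regular unless $a=2$.

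**Example 8.2** On $\mathbb H^2$ take $\phi(r)=r-\ln(1+r)$. Convexity of the distance function gives

$$D_h(x,y)\ge\phi(|x|)-\phi(|y|)-\phi'(|y|)(|x|-|y|)\ge\ln(1+|y|)-1-|x|,$$

so $h$ is a Bregman function. Since $\phi'<1$, Proposition 7.1 provides a finite convex objective with a minimizer and an unbounded PBD sequence with $\lambda_k\to0$. Thus Theorem 6.6 of [14] does not hold for all Bregman functions.

**Example 8.3** Let $M$ be the cone of positive definite matrices of a fixed order, with the metric given by the Hessian of $-\ln\det X$, as in [14, Example 8.5]. For $o=I$ the coordinates are $x=\ln X$. With $X=e^x$ and $Y=e^y$,

$$E(y,x)=(D\ln)_Y\big[Y^{1/2}\ln(Y^{-1/2}XY^{-1/2})Y^{1/2}\big].$$

For $x,y\in B_{R+1}$, the logarithm is applied only to matrices with spectrum in $[e^{-2R-2},e^{2R+2}]$. The power series of the exponential and the formula

$$\ln Z=\int_0^\infty\big((1+t)^{-1}I-(Z+tI)^{-1}\big)dt$$

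bound all the derivatives involved by an exponential in $R$. Hence $A_R\le e^{cR}$, with $c$ depending only on the order of the matrices. The function $\Phi(t)=\exp(e^t)$ satisfies $\Phi''/\Phi'=1+e^t$, which exceeds $e^{cR}$ on $[R^2,+\infty)$ for large $R$. Therefore

$$h(X)=\exp\big(\exp\|\ln X\|_F^2\big)$$

belongs to $\mathcal W$, and Theorems 6.2 and 6.3 apply to it.

**Example 8.4** No profile works on all Hadamard manifolds. Given $\phi$, take $G(r)=re^{\chi(r^2)}$, with $\chi$ smooth, convex and increasing and $\chi(0)=0$. Then $G$ is convex, so it defines a Hadamard surface, and $G'/G=1/r+2r\chi'(r^2)$. If $\chi'$ grows fast enough, the integral in Proposition 7.1 is finite. For $\phi(r)=r^2/2$ it suffices to take $\chi(t)=t$. In particular, the constants $A_R$ of Theorem 6.1 must depend on the manifold.

## 9 Conclusion and Future Work

The convergence statements of [14] hold on every Hadamard manifold for a generic $C^2$ Bregman function. For such a function they extend to lower semicontinuous objectives and weaker parameter conditions, they need no hypothesis on the subproblems, and the iterates have finite length. On hyperbolic space, a radial function gives convergence for all admissible objectives exactly when it is superlinear.

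The walls used in the general theorem are steep, and we do not claim that the constants $A_R$ are optimal. In particular, our results do not decide whether the algorithm always converges for $h(X)=\|\ln X\|_F^2$ on positive definite matrices. We also do not know whether a generic $C^1$ Bregman function gives convergence.
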